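\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}

\title{Recovering Relevant Points from\\ Nearest-Neighbor Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{relevant points} of a training set determine the decision boundary of its nearest-neighbor classifier. We ask whether the boundary determines the relevant points. For generic training sets in any constant dimension $d\ge 3$, we give a linear-time algorithm that recovers the points defining a component of the boundary, and prove that it succeeds exactly when the component has at least two saddle vertices. When it succeeds on every component, as it does for dense samples of smoothly separated classes, the relevant points are the unique smallest set of points, chosen anywhere in $\mathbb{R}^d$, that gives the same classifier. For every generic training set, their number is within a factor $1+1/d$ of the smallest possible. Previously they were known to be optimal only among subsets of the training set (Rohrer and Weber, 2023). We also find the cost of reproducing a generic classifier without using its relevant points: for a boundary with $m$ walls, $2m$ new points suffice and $m/(2d+3)$ are necessary.
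\end{abstract}

\section{Introduction}

A nearest-neighbor classifier stores a training set of points in $\mathbb{R}^d$, each belonging to a class, and gives each query the class of the closest stored point. Its \emph{decision boundary} consists of the $(d-1)$-dimensional faces, or \emph{walls}, of the Voronoi diagram that lie between cells of different classes. The training points on the two sides of these walls are called \emph{relevant}. All other points can be discarded without affecting any query, and a sequence of increasingly fast algorithms has been developed for discarding them~\cite{Cla94,BreEtAl05,Epp22,Flo22}.

These algorithms go from the points to the boundary. It is less clear whether one can go back, because the boundary omits all walls between cells of the same class. Sometimes one cannot. If a single red point is surrounded by blue points, then we may move the red point slightly and replace its neighbors by its reflections across the walls of its cell, leaving the classifier unchanged. The question matters for two reasons. If many training sets give the same boundary, one of them might be much smaller than the set of relevant points. And if the training points are confidential, one might hope to publish an equally compact classifier that has the same behavior but is built from other points.

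In this work we show that both hopes largely fail for \emph{generic} training sets, the ones whose coordinates are algebraically independent. Samples from a distribution with a density are generic with probability one. We assume this only of the original training set. The sets that compete with it may be arbitrarily degenerate, and may be designed with full knowledge of the original.

\subsection{New results}

Our reconstruction algorithm sees only the walls of the decision boundary and the \emph{junctions}, the $(d-2)$-dimensional faces where they meet. It is not told the number of training points or their classes.

\begin{algorithm}[relevant points from a decision boundary]
\label{alg:recover}
~\\[-3ex]
\begin{enumerate}
\item Create two unknown points for each wall, one for each of its sides.
\item Whenever two walls are consecutive around a junction and enclose an angle less than $\pi$, merge the two unknowns for the sides that face into this angle.
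\item For each wall, form the linear equations stating that its two unknowns are reflections of each other across its hyperplane.
\item Solve the equations of each connected component of the boundary. If their solution is unique, output its points.
\end{enumerate}
\end{algorithm}

A vertex of the boundary is equidistant from $d+1$ nearest training points. We call it a \emph{corner} if $d$ of them have the same class, and a \emph{saddle} otherwise. For instance, with two classes in $\mathbb{R}^3$, a corner is the apex of a convex cone with three walls, and a saddle has four walls, formed by two red and two blue points. Call two training sets \emph{equivalent} if they give the same classifier. For a generic training set in dimension $d\ge 2$, with $k$ relevant points and $m$ walls in its decision boundary, we prove the following:

\begin{itemize}
\item For $d\ge 3$ and any number of classes, the equations of a component have a solution space of dimension $d$, $1$, or $0$ according as the component has no saddle, one saddle, or at least two saddles. For two classes in the plane, the solution is unique exactly when the component is a closed non-convex curve. In constant dimension the algorithm takes linear time (\cref{thm:freedom,thm:time}).

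\item Every equivalent training set has at least $kd/(d+1)$ points. If \cref{alg:recover} succeeds on every component, then the relevant points form the unique smallest equivalent training set. This happens for all sufficiently dense generic samples of two classes separated by a smooth closed hypersurface (\cref{thm:smallest}).

\item An equivalent training set that uses $s$ new points must retain both defining points of all but $(2d+3)s$ walls. Avoiding the relevant points altogether therefore takes at least $m/(2d+3)$ points, and it can always be done with $2m$ (\cref{thm:replace}).
\end{itemize}

Thus, in constant dimension, the cost of replacing the relevant points is $\Theta(m)$. Already in three dimensions this can be quadratic in $k$. The lower bound follows from a statement that does not involve Voronoi diagrams: if $P$ is generic and $T$ is any finite set, then only $O(d\,|T\setminus P|)$ perpendicular bisectors of pairs in $P$ can also be bisectors of pairs in $T$, apart from those of pairs belonging to both sets (\cref{thm:bisectors}).

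The idea behind both the first and the third result is to let two training points collide. Their bisector can then be turned in any direction without moving any of the other bisectors, and each such freely turning hyperplane removes a degree of freedom from the equations. All of our results concern exact geometry; we do not study numerical stability or approximately equivalent classifiers.

\subsection{Related work}

Eppstein~\cite{Epp22} observed that the relevant points need not be a smallest equivalent subset of the training set, or a smallest equivalent set of arbitrary points, and suggested that finding a smallest set would be much harder than finding the relevant points. Rohrer and Weber~\cite{RohWeb23} proved that the subset problem is NP-complete for $d\ge 2$, but that in general position the relevant points are its unique solution. Their uniqueness proof uses the fact that different pairs of training points have different bisectors, which gives no information once new points are allowed. For arbitrary points, Heath and Kasif~\cite{HeaKas93} proved that it is NP-hard to find the fewest sites whose Voronoi diagram contains a given planar subdivision. \cref{thm:smallest} shows that, on generic inputs, the known algorithms for relevant points already approximate the unrestricted optimum to within a factor $1+1/d$, and often find it exactly.

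Recovering the sites from a \emph{complete} Voronoi diagram was studied by Ash and Bolker~\cite{AshBol85}, Aurenhammer~\cite{Aur87}, Hartvigsen~\cite{Har92}, and Schoenberg, Ferguson, and Li~\cite{SchFerLi03}. This is the special case of our problem in which every point has its own class, and the use of reflections across walls comes from that literature. Aloupis et al.~\cite{AloEtAl13} fit a Voronoi diagram to a planar subdivision by placing mirrored pairs of points along its edges, using linearly many points when the angles are bounded below. Our upper bound also uses mirrored pairs, but needs only one per wall. Gao, Garg, Mahmoody, and Vasudevan~\cite{GaoEtAl22} reconstruct training points of nearest-neighbor classifiers when no class is repeated, or by comparing the classifier before and after a deletion.

Our methods are closest to those of rigidity theory. Gortler, Theran, and Thurston~\cite{GorTheThu19} studied when a generic point set is determined by an unlabeled collection of its distances, among sets with the same number of points. Our dimension counting follows the same pattern as theirs, and \cref{thm:bisectors} is an unlabeled result for bisectors in which the competing set may be larger. Proving generic rigidity from a limit with coincident points is the technique of Whiteley's vertex splitting theorem~\cite{Whi90}, and extracting a highly edge-connected subgraph from a dense graph goes back to Mader~\cite{Mad71}.

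\section{Preliminaries}

\subsection{Voronoi diagrams and decision boundaries}

A training set is a finite set of distinct points in $\mathbb{R}^d$, called \emph{sites}, each with a class. Throughout, $d\ge 2$ and at least two classes occur. Following Eppstein~\cite{Epp22}, we call the Voronoi faces of dimensions $d-1$ and $d-2$ walls and junctions. Each wall lies in the perpendicular bisector of its two \emph{defining points}. It is a \emph{decision wall} if these have different classes, and the decision boundary is the union of the decision walls. A \emph{component} of the boundary is a maximal set of decision walls connected through shared junctions.

Two training sets are equivalent if they assign the same class to every point that has a unique nearest neighbor in both. The decision boundary is the set of points near which the classification is not constant, so equivalent sets have the same decision boundary. We use the fact that the relevant points are exactly the defining points of decision walls, and that they form a training set equivalent to the original one~\cite{Epp22}.

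\subsection{Generic points}

A finite point set is generic if its coordinates satisfy no nonzero polynomial equation with rational coefficients. We assume that generic \emph{training} sets have at least $d+1$ points. No $d+1$ generic points lie on a hyperplane and no $d+2$ lie on a sphere, so the Voronoi diagram of a generic training set is dual to a triangulation. In particular, every face contains a vertex, and every vertex has exactly $d+1$ nearest sites, which are affinely independent. Any two of these sites define a wall, and any three define a junction. Each junction is surrounded by three cells, each with an angle less than $\pi$.

The reflection across the bisector of $p$ and $q$ is the affine map
\[
x\mapsto x-\frac{|x-p|^2-|x-q|^2}{|p-q|^2}\,(q-p),
\]
whose coefficients are rational functions of the coordinates of $p$ and $q$. Different pairs of points in a generic set have different bisectors. Otherwise the two pairs would be disjoint, and one of their four points would be a rational function of the other three. It follows that the decision walls of a generic training set lie in distinct hyperplanes. Therefore these walls and their junctions, the input to \cref{alg:recover}, are determined by the decision boundary as a set of points.

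\begin{lemma}
\label{lem:count}
Let $G$ be a graph with $c$ connected components whose vertices are $n$ generic points. If the bisector of every edge of $G$ is also the bisector of two points of a finite set $T$, then $|T|\ge n-c$.
\end{lemma}

\begin{proof}
Consider the field generated by the coordinates of $T$ and of one vertex from each component. Its transcendence degree over $\mathbb{Q}$ is at most $d(|T|+c)$. It contains the coefficients of the reflection for each edge, and so, by following paths, it contains all $dn$ algebraically independent coordinates of the vertices.
\end{proof}

\subsection{Mirror graphs}

Define a \emph{mirror graph} to be a connected graph with a hyperplane, its \emph{mirror}, assigned to each edge. A \emph{placement} assigns a point to each node so that the two ends of every edge are reflections of each other across its mirror. These conditions form a system of linear equations. A solution of the corresponding homogeneous system is a \emph{flex}: it assigns a vector $x_u$ to each node $u$ so that, for each edge $uv$, the linear part of its reflection takes $x_u$ to $x_v$. The difference of two placements is a flex.

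By connectivity, a flex is determined by its value at any one node, and a nonzero flex is nonzero at every node. We call the dimension of the space of flexes the \emph{freedom} of the mirror graph. It is at most $d$, it equals $d$ for a tree, and it is at most the freedom of any connected subgraph. Attaching a leaf does not change it. A mirror graph with freedom zero is \emph{rigid}, and has at most one placement.

\begin{lemma}
\label{lem:free}
Let $M$ be a set of edges of a mirror graph $\Gamma$, such that $\Gamma-M$ is connected and has freedom at most $f$. Then we can choose new mirrors for the edges of $M$, each through a prescribed point, so that $\Gamma$ has freedom at most $\max(0,f-|M|)$.
\end{lemma}

\begin{proof}
Restore the edges of $M$ one at a time. Suppose that a nonzero flex $x$ remains when we restore $uv$. Because $x_u\ne 0$ and $d\ge 2$, the reflected image of $x_u$ takes more than one value as the direction of the mirror varies. Choose a direction for which this image differs from $x_v$. This eliminates $x$ and creates no new flexes, so the freedom decreases.
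\end{proof}

\subsection{Collapsing edges}

A mirror graph is \emph{labeled} by a generic set $P$ if its edges are assigned distinct pairs of points of $P$, their \emph{labels}, and the mirror of each edge is the bisector of its label. We do not require adjacent edges to have intersecting labels.

Let $p\mapsto p^*$ be any map from $P$ to $\mathbb{R}^d$. It \emph{collapses} an edge if the two points of its label have the same image. Suppose that the labels of the collapsed edges form a forest on $P$. We obtain a \emph{limit} of the labeled graph by changing its mirrors as follows. An uncollapsed edge with label $\{p,q\}$ gets the bisector of $p^*$ and $q^*$. A collapsed edge with label $\{p,q\}$ gets an arbitrarily chosen hyperplane through $p^*=q^*$.

\begin{lemma}
\label{lem:limit}
The freedom of a labeled mirror graph is at most the freedom of any of its limits. If the graph has a placement, then every rigid limit of it has a placement.
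\end{lemma}

\begin{proof}
Because the collapsed labels form a forest, we can choose vectors $a_p$, for $p\in P$, such that for each collapsed label $\{p,q\}$ the difference $a_p-a_q$ is a unit normal to the chosen hyperplane. For $\delta>0$, move the points of $P$ to generic positions, with each $p$ within distance $\delta^2$ of $p^*+\delta a_p$. As $\delta\to 0$, the reflections for these positions converge to the reflections of the limit.

The coefficient matrix and the augmented matrix of the placement equations have entries that are rational functions, over $\mathbb{Q}$, of the coordinates of $P$. Each therefore has the same rank for all generic positions, and its rank in the limit is no larger. For the coefficient matrix, this gives the first claim. For the second, let the graph have $N$ nodes. If it has a placement, its augmented matrix has rank at most $dN$, so the same is true in the limit. The coefficient matrix of a rigid limit has rank exactly $dN$, so the equations of that limit are consistent.
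\end{proof}

\section{Reconstruction}

In this section $S$ is a generic training set.

\subsection{The relevant points are a solution}

For a component $D$ of the decision boundary, let $\Gamma_D$ be the graph whose nodes are the merged unknowns of \cref{alg:recover} and whose edges are the walls of $D$. Label each wall by its two defining points. Two decision walls at a junction always share an unknown, as the next proof shows, so $\Gamma_D$ is connected and is a mirror graph labeled by $S$. The solutions of the equations for $D$ are its placements.

\begin{lemma}
\label{lem:solution}
Sides that are merged by \cref{alg:recover} face the same Voronoi cell. Assigning to each node the site of this cell gives a placement of $\Gamma_D$.
\end{lemma}

\begin{proof}
A junction of the boundary lies on two or three decision walls. If it lies on three, each angle between them is occupied by a single cell. If it lies on two, one angle is occupied by a single cell, and the other is occupied by two cells and exceeds $\pi$. So the algorithm merges two sides at a junction exactly when they face the same cell. The defining points of each wall are reflections of each other across it.
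\end{proof}

Different nodes may face the same cell, because a cell may touch the boundary in several separate places. The algorithm does not try to detect this.

\subsection{Two saddles leave no other solution}

Let $z$ be a vertex of the boundary, with set of nearest sites $V_z$. Any two decision walls at $z$ that bound the same cell share a junction, where their sides are merged. The decision walls at $z$ therefore form a subgraph $K_z$ of some $\Gamma_D$, with one node for each site of $V_z$ and an edge between each two sites of different classes.

\begin{lemma}
\label{lem:saddle}
If $z$ is a saddle, then $K_z$ is $2$-connected and has freedom one.
\end{lemma}

\begin{proof}
The graph $K_z$ is complete multipartite, with $d+1$ nodes and at most $d-1$ in each part. Deleting a node leaves at least two nonempty parts, so it is $2$-connected. All of its mirrors pass through $z$, so $x_v=v-z$ is a nonzero flex.

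Now let $x$ be any flex. For each edge $uv$, a reflection changes a vector by a multiple of the normal to its mirror, so $x_u-x_v=\lambda_{uv}(u-v)$ for some scalar $\lambda_{uv}$. Summing around a cycle and using the affine independence of $V_z$, we see that these scalars are equal along the cycle. By $2$-connectivity they all have one value $\lambda$. Hence the flex $x_v-\lambda(v-z)$ is the same vector at every node. This vector is fixed by every reflection, so it is perpendicular to every edge direction $u-v$. These directions span $\mathbb{R}^d$, so it is zero.
\end{proof}

\begin{lemma}
\label{lem:few}
Let $d\ge 3$. If $D$ has no saddle, then $\Gamma_D$ is a star. If $D$ has exactly one saddle $z$, then $\Gamma_D$ consists of $K_z$ with leaves attached to its nodes.
\end{lemma}

\begin{proof}
Let $W$ be a wall of $D$, with defining points $p$ and $q$, all of whose vertices are corners. We show that one end of $W$ is a leaf of $\Gamma_D$. At each vertex of $W$, the $d-1$ sites other than $p$ and $q$ either all have the class of $p$ or all have the class of $q$. Each junction of $W$ is defined by $p$, $q$, and a third site, and it follows that junctions sharing a vertex have third sites of the same class.

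The wall $W$ is a convex polyhedron of dimension at least two that contains no line, so its relative boundary is connected. Two of its junctions that intersect share a vertex. Thus all third sites have a single class, say that of $p$. Then no junction of $W$ lies on a second decision wall of the cell of $p$. The side of $W$ facing $p$ is never merged, and is a leaf.

Consequently, every edge of $\Gamma_D$ that joins two non-leaf nodes belongs to $K_z$ for some saddle $z$. Both claims follow from the connectivity of $\Gamma_D$.
\end{proof}

\begin{lemma}
\label{lem:two}
If $D$ has two saddles, then $\Gamma_D$ is rigid.
\end{lemma}

\begin{proof}
Let the saddles be $z$ and $z'$. Choose a site $u\in V_{z'}\setminus V_z$ and an edge $e$ of $K_{z'}$ with label $\{u,v\}$. By \cref{lem:saddle}, $e$ lies on a cycle, so $\Gamma_D-e$ is connected. Map $u$ to $v$, leaving every other site in place. This collapses only $e$, and does not change the mirrors of $K_z$. With the new mirrors, $\Gamma_D-e$ still contains $K_z$, so it has freedom at most one. By \cref{lem:free}, some choice of mirror for $e$ gives a rigid limit. By \cref{lem:limit}, $\Gamma_D$ is rigid.
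\end{proof}

With two classes in the plane there are no saddles, and rigidity comes instead from going all the way around a component.

\begin{lemma}
\label{lem:plane}
For two classes in the plane, each component $D$ is a simple polygonal curve. If it is unbounded, $\Gamma_D$ is a tree. If it is a convex polygon, $\Gamma_D$ is a star. Otherwise, $\Gamma_D$ is rigid.
\end{lemma}

\begin{proof}
Every junction of $D$ lies on exactly two of its walls, so $D$ is a simple curve, and each junction causes one merge. Let $D$ have $\ell$ walls. An unbounded curve has $\ell-1$ junctions, leaving at least $\ell+1$ nodes, so $\Gamma_D$ is a tree. For a convex polygon, all inner sides and no outer sides are merged, producing a star.

For a non-convex closed curve, neither side of the curve is merged at every junction. Each of the $\ell$ merges therefore reduces the number of unknowns, and $\Gamma_D$ has $\ell$ nodes and a unique cycle. Collapsing one edge of this cycle and applying \cref{lem:free,lem:limit} shows that the freedom is at most one. The flexes correspond to the vectors fixed by the product of the linear reflections around the cycle. The classes alternate along the cycle, so its length is even and this product is a rotation. A rotation of the plane fixes a subspace of dimension zero or two, so the freedom is zero.
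\end{proof}

\begin{theorem}
\label{thm:freedom}
Let $D$ be a component of the decision boundary of a generic training set. For $d\ge 3$, the solutions to the equations of \cref{alg:recover} for $D$ form an affine space of dimension $d$ if $D$ has no saddle, $1$ if it has one saddle, and $0$ otherwise. For two classes in the plane, the dimension is $0$ if $D$ is a closed non-convex curve, and $2$ otherwise. When the solution is unique, it consists of the defining points of the walls of $D$.
\end{theorem}

\begin{proof}
By \cref{lem:solution}, the defining points give a solution, so the dimension of the solution space is the freedom of $\Gamma_D$. This is determined by \cref{lem:saddle,lem:few,lem:two,lem:plane}.
\end{proof}

\subsection{Dense samples have rigid boundaries}

Let $\Sigma$ be a smooth closed hypersurface that separates $\mathbb{R}^d$ into red and blue open regions. Suppose that at each of its points, $\Sigma$ is tangent to a red open ball and a blue open ball, both of radius $\rho$. Call $S$ a \emph{dense sample} if it avoids $\Sigma$, its points are classified by their regions, and, for some $\varepsilon<\rho/4$, every point within distance $\rho$ of $\Sigma$ is at distance less than $\varepsilon$ from a site. Independent samples from a density that is bounded away from zero on this neighborhood of $\Sigma$ are dense with probability tending to one.

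\begin{lemma}
\label{lem:smooth}
For a generic dense sample, $\Gamma_D$ is rigid for every component $D$.
\end{lemma}

\begin{proof}
A point $x$ of a decision wall is the center of an open ball that contains no sites and has a red and a blue site on its boundary. The closure of this ball contains a point of $\Sigma$. Its radius is less than $\varepsilon$, for otherwise shrinking it towards that point would give an empty ball of radius $\varepsilon$ centered within distance $\varepsilon$ of $\Sigma$. So $x$ is within distance $\varepsilon$ of $\Sigma$ and of each of its nearest sites. In particular, all components are bounded.

Suppose that $\Gamma_D$ is not rigid. By \cref{lem:few,lem:two,lem:plane}, either all walls of $D$ have a common defining point, or they all have a defining point in $V_z$ for a saddle $z$. In the first case $D$ lies in a ball of radius $\varepsilon$ centered within $2\varepsilon$ of $\Sigma$. In the second it lies in a ball of radius $2\varepsilon$ centered within $\varepsilon$ of $\Sigma$. Either way, it lies in a ball $B$ whose points are all within $3\varepsilon$ of $\Sigma$.

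With two classes, every junction lies on zero or two walls of $D$. Hence $D$ is the mod-$2$ boundary of a set $E$ of cells: its walls are exactly those that have a cell of $E$ on only one side~\cite[Lemma~4]{Epp22}. The exterior of $B$ is connected and disjoint from $D$, so after complementing $E$ if necessary, all cells of $E$ lie in $B$. Among their sites let $p$ be farthest from $\Sigma$, at distance $\delta\le 3\varepsilon$. Let $o$ be the center of the ball of radius $\rho$ that is tangent to $\Sigma$ at a point nearest to $p$ and that contains $p$. Then $|p-o|=\rho-\delta>\varepsilon$.

Walk from $p$ towards $o$. After distance $\varepsilon$ we are within $4\varepsilon$ of $\Sigma$, and so are closer to some other site than to $p$. We therefore leave the cell of $p$ at a point $x$ strictly between $p$ and $o$, which lies on a wall between $p$ and another site $q$. We have $|q-o|\le |q-x|+|x-o|=|p-o|$, and the inequality is strict because $q\ne p$. Thus $q$ has the same class as $p$, and its distance from $\Sigma$ is at least $\rho-|q-o|>\delta$. The wall between $p$ and $q$ is not in $D$, so the cell of $q$ belongs to $E$, contradicting the choice of $p$.
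\end{proof}

\section{Replacement}

\subsection{Two new points per wall are enough}

Even when every component is rigid, there are equivalent training sets that contain none of the original points. They are degenerate, with several of their Voronoi cells meeting along each original junction.

\begin{lemma}
\label{lem:upper}
Every training set $S$ with $m$ decision walls is equivalent to a training set of $2m$ points disjoint from $S$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. For each decision wall, with defining points $p$ and $q$, choose $t\in(0,1/2)$ with $t(1-t)|p-q|^2=\eta$. Create the point $(1-t)p+tq$ with the class of $p$, and the point $tp+(1-t)q$ with the class of $q$. Sites sharing walls with $p$ lie in distinct directions from $p$. So, for small enough $\eta$, we obtain $2m$ distinct points, none in $S$, each interior to the original cell of the site whose class it takes.

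For $y=(1-t)p+tq$ and any point $x$,
\[
|x-y|^2+\eta=(1-t)|x-p|^2+t|x-q|^2\ \ge\ \min_{s\in S}|x-s|^2,
\]
with equality when $x$ lies on the wall of $p$ and $q$. Therefore, each point of an original decision wall has both new points of that wall among its nearest new points. It follows that the interior of the new Voronoi cell of $y$ is disjoint from the original decision boundary. This interior is connected and contains $y$, so $S$ assigns the class of $y$ to all of it.
\end{proof}

\subsection{Each new point accounts for few walls}

For the lower bound we must handle new points that serve many walls at once, in a pattern that might be unrelated to the pattern of the original points. Set $\tau=2d+3$. Call a simple graph with $N$ vertices \emph{overfull} if it has more than $\tau(N-1)$ edges, and \emph{critical} if it is overfull but none of its nonempty proper induced subgraphs is.

In the next three lemmas, $P$ is a generic set and $H$ is a critical graph whose $N$ vertices are arbitrary points of $\mathbb{R}^d$. We assume that the edges of $H$ have distinct bisectors, each of which is also the bisector of a pair of points of $P$. Taking these pairs as labels makes $H$ a labeled mirror graph, whose vertices are themselves a placement. (Its connectivity is part of the first lemma.) We will show that these vertices must belong to $P$.

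\begin{lemma}
\label{lem:critical}
Deleting any $\tau$ edges leaves $H$ connected. In the graph on $P$ formed by the labels, every maximal matching has at least $d+2$ edges.
\end{lemma}

\begin{proof}
If the vertices are split into two nonempty sets of sizes $N_1$ and $N_2$, the number of edges between the sets is greater than $\tau(N-1)-\tau(N_1-1)-\tau(N_2-1)=\tau$. This proves the first claim. In particular all degrees exceed $\tau$, and $N\ge\tau+2$.

Let the graph of labels have $n$ non-isolated vertices and a maximal matching of $\nu$ edges. Each nontrivial component contains a matched edge, so $n\le N+\nu$ by \cref{lem:count}. Every label contains one of the $2\nu$ matched points, so the number of labels is at most
\[
\binom{2\nu}{2}+2\nu(n-2\nu)=2\nu(n-\nu)-\nu\le\nu(2N-1).
\]
If $\nu\le d+1$, this gives $(2d+3)(N-1)<(d+1)(2N-1)$, or $N<d+2$, a contradiction.
\end{proof}

\begin{lemma}
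\label{lem:pinch}
The mirror graph $H$ is rigid. Moreover, for any two distinct edges $e$ and $f$ of $H$:
\begin{enumerate}
\item[(a)] If $e$ and $f$ share an endpoint, then their labels intersect.
\item[(b)] If the labels of $e$ and $f$ share a point $p$, then no other edge from an endpoint of $e$ to an endpoint of $f$ has $p$ in its label.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find a set $M$ of $d$ edges whose labels are disjoint from each other and from those of $e$ and $f$. If the labels of $e$ and $f$ are disjoint, extend them to a maximal matching. If they are $\{p,a\}$ and $\{p,b\}$, extend $\{p,a\}$ to a maximal matching. In either case, at most two matched pairs meet the labels of $e$ and $f$, and by \cref{lem:critical} at least $d$ others remain.

The labels of $M\cup\{e,f\}$ form a forest on $P$. Let $x\mapsto x^*$ send each tree of this forest, including each isolated point, to a different point of $\mathbb{R}^d$. The only other edge that this can collapse is one labeled $\{a,b\}$, in the second case above. Delete that edge if it exists, and call the resulting graph $H'$. Let $H_0=H'-\{e,f\}$.

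The graph $H_0-M$ omits at most $d+3\le\tau$ edges of $H$, so it is connected. By \cref{lem:free}, we can fix mirrors for $M$ that make the limit of $H_0$ rigid. Then, however we choose the mirrors of $e$ and $f$, the limit of $H'$ is rigid. By \cref{lem:limit}, $H'$ and therefore $H$ are rigid, and each of these limits of $H'$ has a placement.

All these placements are equal, because each is a placement of the same rigid limit of $H_0$. In this one placement, the endpoints of $e$ are reflections of each other across \emph{every} hyperplane through the collapsed image of its label. Since $d\ge 2$, both endpoints must be located at that image. The same holds for $f$.

If $e$ and $f$ share an endpoint, their labels therefore have the same image, so they belong to the same tree and intersect. This proves~(a). For~(b), all endpoints of $e$ and $f$ are placed at $p^*$. Another edge joining two of them, with label $\{p,q\}$, would have $q\notin\{a,b\}$, so it would be an uncollapsed edge of $H'$. Its mirror would be the bisector of $p^*$ and $q^*$, and this does not reflect $p^*$ to itself.
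\end{proof}

\begin{lemma}
\label{lem:original}
Every vertex of $H$ belongs to $P$.
\end{lemma}

\begin{proof}
The edges at a vertex $y$ have at least four distinct labels, and by \cref{lem:pinch}(a) every two of them intersect. So they have a unique common point $\varphi(y)\in P$. For an edge $yy'$, both $\varphi(y)$ and $\varphi(y')$ belong to its label. They are distinct, by \cref{lem:pinch}(b) applied to another edge at $y$ and another edge at $y'$. Hence the label of $yy'$ is $\{\varphi(y),\varphi(y')\}$, and $\varphi$ is a placement of $H$. Because $H$ is rigid, it has only one placement, and $y=\varphi(y)$ for every $y$.
\end{proof}

\begin{theorem}
\label{thm:bisectors}
Let $P$ and $T$ be finite subsets of $\mathbb{R}^d$, with $d\ge 2$ and $P$ generic. Then at most $(2d+3)\,|T\setminus P|$ pairs of points of $P$ are not contained in $T$ but have the same bisector as a pair of points of $T$.
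\end{theorem}

\begin{proof}
Call these pairs \emph{imitated}. Adding the same new points to $P$ and $T$, keeping $P$ generic, does not change $T\setminus P$ and leaves every imitated pair imitated. So we may assume that $A=P\cap T$ has at least $2\tau$ points, and hence that the complete graph on $A$ contains $\tau$ edge-disjoint spanning trees.

Form a graph on $T$ from these trees, together with one edge for each imitated pair, joining two points of $T$ with the same bisector. All edges of this graph have distinct bisectors, because these are the bisectors of distinct pairs of $P$. For the same reason, no edge added for an imitated pair has both endpoints in $A$.

If there are more than $\tau|T\setminus P|$ imitated pairs, the graph has more than $\tau(|A|-1)+\tau|T\setminus P|=\tau(|T|-1)$ edges. It is overfull, so it has a critical induced subgraph. By \cref{lem:original}, all vertices of this subgraph lie in $A$, so all of its edges come from the $\tau$ trees. But a union of $\tau$ forests cannot be overfull.
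\end{proof}

\section{Analysis}

It remains to bound the time for the algorithm, and to apply the preceding sections to the sizes of equivalent training sets.

\begin{theorem}
\label{thm:time}
Given the decision boundary of a generic training set, as $m$ walls with their hyperplanes and $j$ junctions with their incident walls and convex angles, \cref{alg:recover} can be implemented with $O(d^3m+j)$ arithmetic operations.
\end{theorem}

\begin{proof}
The merged unknowns and the graphs $\Gamma_D$ can be found by graph search in time $O(m+j)$. In each $\Gamma_D$, choose a rooted spanning tree, and compose reflections along it to express each unknown as an affine function of the root. Each remaining edge gives $d$ linear equations in the $d$ coordinates of the root. Maintaining these equations in row echelon form takes $O(d^3)$ operations per edge.
\end{proof}

\begin{theorem}
\label{thm:smallest}
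Let $S$ be a generic training set whose set $R$ of relevant points has size $k$. Then every training set equivalent to $S$ has at least $kd/(d+1)$ points. If $\Gamma_D$ is rigid for every component $D$, then every equivalent training set other than $R$ has more than $k$ points. This holds, in particular, when $d\ge 3$ and every component has two saddles, and in any dimension $d\ge 2$ when $S$ is a dense sample.
\end{theorem}

\begin{proof}
Let $T$ be equivalent to $S$. Each decision wall of $S$ is covered by finitely many walls of $T$, so its hyperplane is the bisector of two points of $T$. Let $G$ be the graph on $R$ that joins the defining points of each decision wall. Every decision wall contains a Voronoi vertex $z$, and the $d+1$ sites of $V_z$ all belong to the component of $G$ containing that wall. So $G$ has at most $k/(d+1)$ components, and the first claim follows from \cref{lem:count}.

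Now suppose that every $\Gamma_D$ is rigid. The equations of \cref{alg:recover} have coefficients in the field generated by the coordinates of $T$, so their unique solution also lies in this field. By \cref{lem:solution}, the field contains all $dk$ algebraically independent coordinates of $R$. Thus $|T|\ge k$, and if $|T|=k$ then $T$ is itself generic. In that case, because $S$ and $T$ are generic training sets with the same decision boundary, they give the same input to \cref{alg:recover}. By \cref{lem:solution} applied to $T$, the unique solution consists of points of $T$. Hence $R\subseteq T$, so $T=R$, and by equivalence the classes of these points agree. The last sentence of the theorem follows from \cref{lem:two,lem:smooth}.
\end{proof}

Some hypothesis is needed for uniqueness. A set of $d+1$ sites has a single Voronoi vertex, and shrinking the set towards that vertex does not change its Voronoi diagram. We do not claim that our hypothesis is necessary, since a component that is not rigid may share sites with one that is.

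\begin{theorem}
\label{thm:replace}
Let $S$ be a generic training set with $m$ decision walls, and let $T$ be equivalent to $S$. Then at most $(2d+3)\,|T\setminus S|$ decision walls of $S$ have a defining point missing from $T$. The smallest equivalent training set that contains no relevant point of $S$ has at least $m/(2d+3)$ and at most $2m$ points.
\end{theorem}

\begin{proof}
As in the previous proof, the hyperplane of each decision wall is a bisector of two points of $T$. The first claim and the lower bound follow from \cref{thm:bisectors}, and the upper bound is \cref{lem:upper}.
\end{proof}

The linear dependence on $d$ cannot be improved: shrinking $d+1$ sites of distinct classes replaces the defining points of $d(d+1)/2$ walls by $d+1$ new points.

The lower bound is strongest when every two Voronoi cells share a wall. This is possible for any number of sites in three dimensions~\cite{DewVra77}, and persists when the sites are perturbed to be generic in any $\mathbb{R}^d$ with $d\ge 3$. It also holds with high probability for $n$ independent standard Gaussian points when $d\ge C\log n$, for a large enough constant $C$. Indeed, a site $s$ lies in the closed ball with diameter $pq$ only if $(p-s)\cdot(q-s)\le 0$. This dot product is a sum of $d$ independent, identically distributed terms with mean one and exponential tails, so the event has probability $e^{-\Omega(d)}$, and a union bound over all triples applies.

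In any of these cases, let the $n$ sites be divided equally into two classes. Each site then defines $n/2$ decision walls, so by \cref{thm:replace} an equivalent training set that omits $r$ of the sites must have at least $rn/(8d+12)$ new points. Every equivalent training set of size $o(n^2/d)$ therefore contains exact copies of all but $o(n)$ of the original training points.

\end{document}
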